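\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\convP}{\stackrel{p}{\longrightarrow}}
\newcommand{\convD}{\rightsquigarrow}
\newcommand{\convB}{\rightsquigarrow^{*}}
\newcommand{\rn}{\frac{1}{\sqrt n}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\osc}{osc}

\title{An Elementary Proof of Bootstrap Validity for Quantile Treatment Effects under Matched Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Liu, Phillips and Zhang showed that, in experiments with matched pairs, a gradient bootstrap and an inverse propensity score weighted bootstrap both reproduce the Gaussian limit of the quantile treatment effect process, while two naive bootstraps in general do not. This paper gives a short, self-contained proof of all these results. After sorting by outcome, each process in the problem is controlled by a random walk, so Doob's inequality takes the place of entropy bounds. The argument also dispenses with the original Lipschitz conditions and permits a larger sieve.
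\end{abstract}

\section{Introduction}

In a matched-pairs design (MPD), the experimenter groups units with similar covariates two by two and tosses a coin in each group to decide who is treated. The design is common in field experiments \citep{BM09}. It improves precision, but it makes the observations dependent, and conventional standard errors tend to be too large \citep{BRS22}.

\citet{JLPZ}, henceforth JLPZ, study quantile treatment effects (QTEs) under this design. Their main result is that the QTE process has a Gaussian limit which two procedures estimate consistently: a gradient bootstrap, and an inverse propensity score weighted (IPW) multiplier bootstrap that does not use pair identities. Their proof expands the quantile regression objective and applies the argmin theorem of \citet{K09}. Remainders are handled by extending a maximal inequality of \citet{CCK14} to non-identically distributed data and by entropy bounds for nine function classes, two of which grow with the sieve.

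We prove the same conclusions from three observations.

First, the dependence is harmless for uniform bounds. Take one unit from each pair, or every second pair, and the remaining terms are conditionally independent. Attach random signs to them and sort them by outcome, and the score process becomes a random walk. Doob's inequality then gives every uniform bound on a centered process that we need, including those involving the sieve.

Second, each estimator is a difference of two points at which monotone functions of one variable cross zero. A single sign check linearizes the original estimator and all of its bootstrap versions.

Third, every covariance in the problem is a fixed residual kernel $R$ plus an average of products of conditional means. Matching lets us evaluate those means at a common covariate value, after which the limits can be read off.

The only tools imported are textbook ones: symmetrization, Doob's inequality, Lyapunov's central limit theorem, and the equicontinuity criterion for weak convergence. We prove all five theorems of JLPZ and keep their numbering; Theorems \ref{thm:est}, \ref{thm:grad} and \ref{thm:ipw} constitute the main result. Each of our assumptions is implied by the JLPZ assumption with the same number.

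Several ingredients come from earlier work. The procedures and their limits are due to JLPZ, who build on the gradient bootstrap in \citet{H17}. Conditioning on covariates in the central limit theorem for an MPD, and comparing adjacent pairs, follow \citet{BRS22}. Symmetrizing and sorting is a classical way to bound weighted empirical distribution functions; see \citet{MZ84}. Linearizing a quantile by monotonicity is in the spirit of \citet{G71}. Removing Lipschitz conditions by approximation is an idea of \citet{C21}, and the projection effect of an estimated propensity score is familiar from \citet{HIR03} and \citet{F07}. The closest alternative proof we know is that of \citet[Theorem 3.1]{BLST}, who use an inequality of \citet{HW21} to compare a stratified empirical process with an i.i.d.\ one. That theorem covers the QTE at a fixed quantile, but not the QTE process or the bootstrap. \citet{J26} obtains uniform bootstrap inference for QTEs in a different setting, where observational data are matched after treatment has been determined.

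Section \ref{sec:setup} fixes notation. Sections \ref{sec:est} and \ref{sec:boot} state the results, and Section \ref{sec:concl} closes. Appendices \ref{app:est}--\ref{app:ipw} deduce the theorems from the lemmas of Appendix \ref{app:lem}, which may be read first.

\section{Setup and Notation}\label{sec:setup}

Unit $i\in[2n]=\{1,\dots,2n\}$ has covariates $X_i\in\mathbb{R}^{d_x}$, potential outcomes $Y_i(0),Y_i(1)$, treatment $A_i\in\{0,1\}$, and observed outcome $Y_i=Y_i(A_i)$. Write $\bX$ and $\bA$ for the full arrays, $\eps_i=2A_i-1$, and $I_a=\{i:A_i=a\}$. Let $F_a$ and $q_a$ be the distribution and quantile functions of $Y(a)$. The QTE is $q(\tau)=q_1(\tau)-q_0(\tau)$, where $\tau$ ranges over a compact set $\Upsilon\subset(0,1)$.

A permutation $\pi$ determined by $\bX$ forms the pairs $\{\pi(2j-1),\pi(2j)\}$, $j\in[n]$. The member of pair $j$ that lands in arm $a$ is denoted $(j,a)$.

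\begin{ass}\label{ass:design}
\begin{enumerate}[label=(\roman*),nosep]
\item The vectors $(Y_i(1),Y_i(0),X_i)$ are i.i.d.
\item Given $\bX$, the array $\bA$ is independent of the potential outcomes.
\item Given $\bX$, the $\eps_{\pi(2j-1)}$ are independent fair signs, and $\eps_{\pi(2j)}=-\eps_{\pi(2j-1)}$.
\item $n^{-1}\sum_{j}\|X_{(j,1)}-X_{(j,0)}\|_2\convP0$.
\end{enumerate}
\end{ass}

For a process $Z$ indexed by $[0,1]$ or $\Upsilon$, put $\osc_\delta(Z)=\sup_{|t-t'|\le\delta}|Z(t)-Z(t')|$. We call a sequence $Z_n$ \emph{regular} if
\[
\sup_n\E\|Z_n\|_\infty<\infty\qquad\text{and}\qquad\lim_{\delta\downarrow0}\limsup_n\E\osc_\delta(Z_n)=0 .
\]
Regularity survives addition, restriction to $\Upsilon$, and multiplication by a fixed continuous function. By Jensen's inequality it also survives conditional expectation. A regular sequence with convergent finite-dimensional distributions converges weakly ($\convD$) in $\ell^\infty$ to a tight limit with continuous paths \citep[Theorems 1.5.4 and 1.5.7, Addendum 1.5.8]{VW96}.

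For a finite family of functions $x_l$ on $\Upsilon$, define the kernel
\[
\langle x_l\rangle(\tau,\tau')=\frac1n\sum_l x_l(\tau)x_l(\tau').
\]
Convergence of kernels is always pointwise. In expansions of processes, $o_p$ and $O_p$ are uniform over $\Upsilon$, and we often omit $\tau$. The sign $\lesssim$ hides a constant that does not depend on $n$. Probabilities and expectations are outer ones where necessary.

\section{Estimation}\label{sec:est}

Let $\rho_\tau(u)=u(\tau-1\{u\le0\})$. Every estimator below has the form $\tilde q_1-\tilde q_0$, where
\begin{equation}\label{eq:crit}
\tilde q_a(\tau)\in\argmin_y\ \sum_{i\in I_a}w_i\rho_\tau(Y_i-y)-\sqrt n\,s_a(\tau)\,y
\end{equation}
for some weights $w_i$ and perturbation $s_a$. Any minimizer may be chosen. The estimator is arbitrary on the event that there is none, whose probability will be seen to vanish. The choice $w_i=1$, $s_a=0$ gives the sample quantiles $\hat q_a$ and the estimator $\hat q=\hat q_1-\hat q_0$.

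\begin{ass}\label{ass:dens}
For $a=0,1$, $Y(a)$ has a density $f_a$ that is positive and continuous at $q_a(\tau)$ for every $\tau\in\Upsilon$.
\end{ass}

JLPZ assume positivity, and that the conditional density satisfies $|f_a(q_a(\tau)+v|x)-f_a(q_a(\tau)|x)|\le C(x)|v|$ with $\E C(X)<\infty$. Integrating over $x$ gives Assumption \ref{ass:dens}. We do not need their Lipschitz conditions in $x$. Under Assumption \ref{ass:dens}, $q_a$ and $1/f_a(q_a)$ are continuous on $\Upsilon$, and by compactness
\begin{equation}\label{eq:taylor}
\sup_{\tau\in\Upsilon}\bigl|F_a(q_a(\tau)+v)-\tau-f_a(q_a(\tau))v\bigr|=o(|v|)\qquad(v\to0).
\end{equation}

For each $a$, the variables $U_{a,i}=F_a(Y_i(a))$, $i\in[2n]$, are i.i.d.\ uniform. Almost surely, $1\{Y_i(a)\le y\}=1\{U_{a,i}\le F_a(y)\}$ for all $y$. Define
\[
g_{a,i}(t)=t-1\{U_{a,i}\le t\},\qquad
m_{a,\tau}(x)=\E[g_{a,i}(\tau)\mid X_i=x],\qquad
\mu_{a,\tau}=\frac{m_{a,\tau}}{f_a(q_a(\tau))},
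\]
and set $\Delta=\mu_1-\mu_0$ and $\bar\mu=(\mu_1+\mu_0)/2$. The unit score, the pair score and the covariate-adjusted score are
\[
\psi_i=\frac{\eps_i\,g_{A_i,i}}{f_{A_i}(q_{A_i})},\qquad
D_j=\psi_{(j,1)}+\psi_{(j,0)},\qquad
\phi_i=\psi_i-\eps_i\bar\mu(X_i).
\]
All three are uniformly bounded on $\Upsilon$. The limits involve the kernels
\begin{gather*}
\Sigma^\dagger(\tau,\tau')=\sum_{a=0,1}\frac{\min(\tau,\tau')-\tau\tau'}{f_a(q_a(\tau))f_a(q_a(\tau'))},\qquad
V(\tau,\tau')=\E\Delta_\tau(X)\Delta_{\tau'}(X),\\
R(\tau,\tau')=\Sigma^\dagger(\tau,\tau')-\sum_{a=0,1}\E\mu_{a,\tau}(X)\mu_{a,\tau'}(X).
\end{gather*}

\begin{thm}\label{thm:est}
Under Assumptions \ref{ass:design} and \ref{ass:dens}, $\sqrt n(\hat q-q)\convD\mathcal B$ in $\ell^\infty(\Upsilon)$, where $\mathcal B$ is a tight centered Gaussian process with kernel $\Sigma=R+V/2$.
\end{thm}

Here $R$ is the variation that the covariates leave unexplained, and $V/2$ comes from sampling the covariates of $2n$ units.

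\section{Bootstrap Inference}\label{sec:boot}

Multipliers are drawn independently of the \emph{sample}, by which we mean $\bX$, $\bA$ and the potential outcomes. Let $\E_\xi$ integrate over the multipliers only. We write $G_n\convB G$ for weak convergence given the data, that is,
\[
\sup_{h\in\mathrm{BL}_1}|\E_\xi h(G_n)-\E h(G)|\convP0,
\]
where $\mathrm{BL}_1$ consists of the $1$-Lipschitz maps $\ell^\infty(\Upsilon)\to[0,1]$.

JLPZ write the first three procedures as quantile regressions on $(1,A_i)$. Taking the intercept and the intercept plus slope as parameters splits each regression into the two problems \eqref{eq:crit}.

\subsection{Naive Multiplier Bootstrap}

Let $\hat q^m$ be the estimator with $w_i=\xi_i$ and $s_a=0$.

\begin{ass}\label{ass:xi}
The $\xi_i$ are i.i.d.\ and nonnegative, with mean one, variance one and a finite fourth moment.
\end{ass}

\begin{thm}\label{thm:naive}
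Under Assumptions \ref{ass:design}--\ref{ass:xi}, $\sqrt n(\hat q^m-\hat q)\convB\mathcal B^m$, a tight centered Gaussian process with kernel $\Sigma^\dagger$.
\end{thm}

The bootstrap variance thus exceeds the true one by $2\E\bar\mu_\tau(X)^2$.

\subsection{Naive Multiplier Bootstrap of the Pairs}

Let $\hat q^p$ be the estimator with $w_{(j,1)}=w_{(j,0)}=\xi_j^p$ and $s_a=0$.

\begin{ass}\label{ass:xip}
The multipliers $\xi^p_1,\dots,\xi^p_n$ satisfy the conditions of Assumption \ref{ass:xi}.
\end{ass}

\begin{thm}\label{thm:pair}
Under Assumptions \ref{ass:design}, \ref{ass:dens} and \ref{ass:xip}, $\sqrt n(\hat q^p-\hat q)\convB\mathcal B^p$, a tight centered Gaussian process with kernel $\Sigma^p=R+V$.
\end{thm}

This procedure behaves as though $n$ covariate values had been sampled instead of $2n$.

\subsection{Gradient Bootstrap Inference}

Let $\eta_j$, $j\le n$, and $\hat\eta_k$, $k\le\lfloor n/2\rfloor$, be independent standard normals, and put $\hat g_{a,j}(\tau)=\tau-1\{Y_{(j,a)}\le\hat q_a(\tau)\}$. The gradient bootstrap estimator $\hat q^*$ has $w_i=1$ and perturbation
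\begin{equation}\label{eq:s}
s_a^*=\frac1{\sqrt{2n}}\Bigl[\sum_{j=1}^n\eta_j\hat g_{a,j}+\sum_{k=1}^{\lfloor n/2\rfloor}\hat\eta_k(\hat g_{a,2k-1}-\hat g_{a,2k})\Bigr]=\rn\sum_{j=1}^n\nu_j\hat g_{a,j}.
\end{equation}
Here $\nu_j=(\eta_j-(-1)^j\hat\eta_{\lceil j/2\rceil})/\sqrt2$, with $\hat\eta_{(n+1)/2}=0$ when $n$ is odd.

\begin{ass}\label{ass:adj}
For $a=0,1$, $n^{-1}\sum_{k\le n/2}\|X_{(2k-1,a)}-X_{(2k,a)}\|_2\convP0$.
\end{ass}

\begin{thm}\label{thm:grad}
Under Assumptions \ref{ass:design}, \ref{ass:dens} and \ref{ass:adj}, $\sqrt n(\hat q^*-\hat q)\convB\mathcal B$.
\end{thm}

Pair scores have kernel $R+V$. Differencing adjacent pairs cancels the conditional means and leaves $R$. The procedure averages the two kernels, which gives $\Sigma$.

\subsection{IPW Multiplier Bootstrap Inference}

Let $b=(b_1,\dots,b_K)^\top$ be a sieve basis, with $K$ depending on $n$, and let $\zeta(K)$ be the supremum of $\|b(x)\|_2$ over the support of $X$. Put $\hat A_i=b(X_i)^\top\hat\theta$, where $\hat\theta$ minimizes $\sum_i\xi_i(A_i-b(X_i)^\top\theta)^2$. The estimator $\hat q^w_{ipw}$ has $s_a=0$, with weights $\xi_i/\hat A_i$ on $I_1$ and $\xi_i/(1-\hat A_i)$ on $I_0$.

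\begin{ass}\label{ass:sieve}
\begin{enumerate}[label=(\roman*),nosep]
\item $b_1=1$ and $\max_{k\le K}\E b_k(X)^2=O(1)$.
\item $K^2+K\zeta(K)^2=o(n)$.
\item With probability tending to one, the smallest eigenvalue of $H=n^{-1}\sum_i\xi_ib(X_i)b(X_i)^\top$ exceeds a fixed positive constant.
\item For $a=0,1$, we have $m_{a,\tau}=b^\top\gamma_a(\tau)+B_{a,\tau}$ for some $\gamma_a(\tau)\in\mathbb R^K$, where $B_{a,\tau}(x)=o(n^{-1/2})$ uniformly over $\Upsilon$ and the support of $X$.
\end{enumerate}
\end{ass}

JLPZ require $K^2\zeta(K)^2\log n=o(n)$, which implies (ii) because $\zeta(K)\ge1$. When $\zeta(K)$ has order $\sqrt K$, as for splines, (ii) reads $K^2=o(n)$ in place of their $K^3\log n=o(n)$. The other three conditions are among theirs.

\begin{thm}\label{thm:ipw}
Under Assumptions \ref{ass:design}--\ref{ass:xi} and \ref{ass:sieve}, $\sqrt n(\hat q^w_{ipw}-\hat q)\convB\mathcal B$.
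\end{thm}

The proof shows that refitting the propensity score turns $\psi_i$ into $\phi_i$ in the bootstrap sample. Matching has the same effect in the original sample.

\section{Conclusion}\label{sec:concl}

The JLPZ theorems follow from a random walk bound, a monotonicity argument and a law of large numbers for matched units. The procedures are unchanged, so the computational advice and numerical evidence in JLPZ apply as they stand. Sorting relies on the scores being indexed by one real threshold. An extension to quantile regression with further regressors would need another argument.

\appendix

\section{Proof of Theorem \ref{thm:est}}\label{app:est}

\textbf{Step (1).} By Lemma \ref{lem:reg}, $n^{-1/2}\sum_{i\in I_a}g_{a,i}$ is regular. Lemma \ref{lem:lin} therefore gives $\|\hat q_a-q_a\|_\infty=O_p(n^{-1/2})$ and
\begin{equation}\label{eq:lin}
\sqrt n(\hat q-q)=\rn\sum_i\psi_i+o_p(1)=\rn\sum_jD_j+o_p(1),
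\end{equation}
with a regular leading term. It remains to find its finite-dimensional limits.

\medskip\noindent\textbf{Step (2).} Restrict $\tau$ to a finite set, so that functions become vectors and kernels become matrices. Given $\bX$, the $D_j$ are independent and bounded, with means $\bar D_j=\{\Delta(X_{\pi(2j-1)})+\Delta(X_{\pi(2j)})\}/2$. Thus
\[
\rn\sum_jD_j=M_n+N_n,\qquad M_n=\frac1{2\sqrt n}\sum_{i=1}^{2n}\Delta(X_i),\qquad N_n=\rn\sum_j(D_j-\bar D_j).
\]
The term $M_n$ is a centered i.i.d.\ sum and converges weakly to $\mathcal N(0,V/2)$. By Lemma \ref{lem:lln} and bounded convergence, the covariance of $N_n$ given $\bX$ is
\[
\E[\langle D_j\rangle\mid\bX]-\langle\bar D_j\rangle\convP(R+V)-V=R .
\]
Lyapunov's theorem, applied along subsequences on which this convergence is almost sure, yields $\E[e^{\mathrm iu^\top N_n}\mid\bX]\convP e^{-u^\top Ru/2}$. Since $M_n$ is a function of $\bX$,
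\[
\E e^{\mathrm iu^\top(M_n+N_n)}=e^{-u^\top Ru/2}\,\E e^{\mathrm iu^\top M_n}+o(1)\longrightarrow e^{-u^\top\Sigma u/2}.
\]
This proves the theorem.\qed

\section{Proof of Theorems \ref{thm:naive} and \ref{thm:pair}}

Apply Lemmas \ref{lem:reg} and \ref{lem:lin} with the bootstrap weights, and subtract \eqref{eq:lin}:
\[
\sqrt n(\hat q^m-\hat q)=\rn\sum_i(\xi_i-1)\psi_i+o_p(1),\qquad
\sqrt n(\hat q^p-\hat q)=\rn\sum_j(\xi^p_j-1)D_j+o_p(1).
\]
Both leading terms are regular. By Lemma \ref{lem:lln}, $\langle\psi_i\rangle\convP\Sigma^\dagger$ and $\langle D_j\rangle\convP R+V$. Lemma \ref{lem:clt} gives both theorems.\qed

\section{Proof of Theorem \ref{thm:grad}}

By Lemma \ref{lem:reg}, $Z_a^*=n^{-1/2}\sum_j\nu_jg_{a,(j,a)}$ is regular on $[0,1]$. Put $\hat t=F_a(\hat q_a(\tau))$, so that $\hat t=\tau+o_p(1)$. By \eqref{eq:s}, and because $n^{-1/2}\sum_j\nu_j\sim\mathcal N(0,1/2)$,
\[
s_a^*(\tau)=Z_a^*(\hat t)+(\tau-\hat t)\rn\sum_j\nu_j=Z_a^*(\tau)+o_p(1).
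\]
Apply Lemma \ref{lem:lin} and subtract \eqref{eq:lin}:
\[
\sqrt n(\hat q^*-\hat q)=\frac{Z_1^*}{f_1(q_1)}-\frac{Z_0^*}{f_0(q_0)}+o_p(1)
=\frac1{\sqrt{2n}}\Bigl[\sum_j\eta_jD_j+\sum_k\hat\eta_k(D_{2k-1}-D_{2k})\Bigr]+o_p(1).
\]
The leading term is regular. By Lemma \ref{lem:lln}, its covariance given the sample is
\[
\tfrac12\langle D_j\rangle+\tfrac12\langle D_{2k-1}-D_{2k}\rangle\convP\tfrac12(R+V)+\tfrac12R=\Sigma .
\]
Lemma \ref{lem:clt} completes the proof.\qed

\section{Proof of Theorem \ref{thm:ipw}}\label{app:ipw}

Step (1) bounds the fitted propensity score, Step (2) expands the weighted score, and Step (3) compares it with the original score.

\medskip\noindent\textbf{Step (1).} Let $d_i=2\hat A_i-1$. Since $b_1=1$, the $d_i$ are the fitted values from the weighted regression of $\eps_i$ on $b(X_i)$. With probability tending to one,
\[
d_i=b(X_i)^\top\vartheta,\qquad\vartheta=H^{-1}z,\qquad z=\frac1n\sum_i\xi_i\eps_ib(X_i).
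\]
Given $\bX$ and the multipliers, the signs are centered and independent across pairs. Hence $\E\|z\|_2^2\le2n^{-2}\sum_i\E\xi_i^2\|b(X_i)\|_2^2\lesssim K/n$, and Assumption \ref{ass:sieve} gives
\begin{equation}\label{eq:d}
\|\vartheta\|_2=O_p(\sqrt{K/n}),\qquad
\max_i|d_i|\le\zeta(K)\|\vartheta\|_2=o_p(1),\qquad
\sum_i\xi_id_i^2=n\vartheta^\top z=O_p(K).
\end{equation}

\medskip\noindent\textbf{Step (2).} Halving the weights leaves the minimizers unchanged, so we may take $w_i=\xi_i/(1+\eps_id_i)$. When $|d_i|\le1/2$, this differs from $\xi_i(1-\eps_id_i)$ by at most $2\xi_id_i^2$. As $K=o(\sqrt n)$, \eqref{eq:d} gives
\begin{equation}\label{eq:T}
T_a:=\rn\sum_{i\in I_a}w_ig_{a,i}=\rn\sum_{i\in I_a}\xi_ig_{a,i}-\frac{2a-1}{\sqrt n}\sum_{i\in I_a}\xi_id_ig_{a,i}+o_p(1).
\end{equation}
We claim that
\begin{equation}\label{eq:swap}
\rn\sum_{i\in I_a}\xi_id_ig_{a,i}
=\frac1{2\sqrt n}\sum_{i=1}^{2n}\xi_id_im_a(X_i)+o_p(1)
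=\frac1{2\sqrt n}\sum_{i=1}^{2n}\xi_i\eps_im_a(X_i)+o_p(1).
\end{equation}
The error in the first equality is $\sum_{k\le K}\vartheta_kZ_{n,k}$, where
\[
Z_{n,k}=\rn\sum_i\xi_ib_k(X_i)\bigl[1\{A_i=a\}g_{a,i}-\tfrac12m_a(X_i)\bigr].
\]
This is the process of Lemma \ref{lem:max} with $c_i=\xi_ib_k(X_i)1\{A_i=a\}$, with $\G$ generated by $\bX$ and the multipliers, and with classes $\{\pi(2j-1)\}_j$ and $\{\pi(2j)\}_j$. So $\sum_k\E\|Z_{n,k}\|_\infty^2\lesssim K$. By the Cauchy--Schwarz inequality and \eqref{eq:d}, the error is $O_p(K/\sqrt n)=o_p(1)$.

For the second equality, the normal equations $\sum_i\xi_i(\eps_i-d_i)b(X_i)=0$ and Assumption \ref{ass:sieve}(iv) give
\[
\Bigl|\sum_i\xi_i(\eps_i-d_i)m_{a,\tau}(X_i)\Bigr|
=\Bigl|\sum_i\xi_i(\eps_i-d_i)B_{a,\tau}(X_i)\Bigr|
\le o(n^{-1/2})\bigl(1+\max_i|d_i|\bigr)\sum_i\xi_i=o_p(\sqrt n).
\]

\medskip\noindent\textbf{Step (3).} Insert \eqref{eq:swap} into \eqref{eq:T}. By Lemma \ref{lem:reg}, $T_a$ is a regular process plus $o_p(1)$. Lemma \ref{lem:lin} then gives
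\[
\sqrt n(\hat q^w_{ipw}-q)=\frac{T_1}{f_1(q_1)}-\frac{T_0}{f_0(q_0)}+o_p(1)=\rn\sum_i\xi_i\phi_i+o_p(1).
\]
The process $n^{-1/2}\sum_i(\psi_i-\phi_i)=n^{-1/2}\sum_i\eps_i\bar\mu(X_i)$ is regular by Lemma \ref{lem:reg}. Given $\bX$, its value at $\tau$ has mean zero and variance $n^{-1}\sum_j\{\bar\mu_\tau(X_{(j,1)})-\bar\mu_\tau(X_{(j,0)})\}^2$, which tends to zero in probability by Lemma \ref{lem:lln}(i). The process is therefore $o_p(1)$ uniformly, and \eqref{eq:lin} holds with $\phi_i$ in place of $\psi_i$. Subtracting,
\[
\sqrt n(\hat q^w_{ipw}-\hat q)=\rn\sum_i(\xi_i-1)\phi_i+o_p(1).
\]
The leading term is regular by Lemma \ref{lem:reg}, and $\langle\phi_i\rangle\convP\Sigma$ by Lemma \ref{lem:lln}. Lemma \ref{lem:clt} completes the proof.\qed

\section{Technical Lemmas}\label{app:lem}

Assumptions \ref{ass:design} and \ref{ass:dens} are in force, and all multipliers are as in Section \ref{sec:boot}.

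\subsection{A Maximal Inequality by Sorting}

We use two standard inequalities, for $p\in\{2,4\}$. If the $\Lambda_i$ are independent processes, not necessarily identically distributed, and the $r_i$ are independent fair signs independent of them, then
\[
\E\Bigl\|\sum_i(\Lambda_i-\E\Lambda_i)\Bigr\|_\infty^p\le2^p\,\E\Bigl\|\sum_ir_i\Lambda_i\Bigr\|_\infty^p .
\]
This is symmetrization \citep[Lemma 2.3.6]{VW96}. For real numbers $x_1,\dots,x_N$, Doob's inequality and the bound $\E(\sum r_ix_i)^4\le3(\sum x_i^2)^2$ give
\begin{equation}\label{eq:doob}
\E\max_{l\le N}\Bigl|\sum_{i\le l}r_ix_i\Bigr|^p\le\Bigl(\frac p{p-1}\Bigr)^p\,\E\Bigl|\sum_{i\le N}r_ix_i\Bigr|^p\lesssim\Bigl(\sum_ix_i^2\Bigr)^{p/2}.
\end{equation}

\begin{lem}\label{lem:max}
Fix $a$ and write $U_i=U_{a,i}$. Let $c_1,\dots,c_{2n}$ be square-integrable random variables and $\G$ a $\sigma$-field. Suppose that $[2n]$ splits $\G$-measurably into two classes, within each of which the vectors $(c_i,U_i)$ are independent given $\G$. Put
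\[
Z_n(t)=\rn\sum_i\bigl\{c_ig_{a,i}(t)-\E[c_ig_{a,i}(t)\mid\G]\bigr\},\qquad t\in[0,1].
\]
Then $\E\|Z_n\|_\infty^2\lesssim n^{-1}\sum_i\E c_i^2$, with an absolute constant. If also $\E[c_i^4\mid U_1,\dots,U_{2n}]\le C$ for all $i$ and $n$, then $Z_n$ is regular.
\end{lem}

\begin{proof}
Define $W$ like $Z_n$, with $1\{U_i\le t\}$ in place of $g_{a,i}(t)$. Since $Z_n(t)=tW(1)-W(t)$, it suffices to treat $W$. For an interval $J=(s,s']$, let $W_J=\sup_{t\in J}|W(t)-W(s)|$.

Consider one class at a time. Symmetrization given $\G$ replaces its contribution to $W(t)-W(s)$ by $n^{-1/2}\sum r_ic_i1\{s<U_i\le t\}$, the sum being over the class. Now freeze everything except the $r_i$, and list the units with $U_i\in J$ in increasing order of $U_i$. As $t$ crosses $J$, the sum runs through the partial sums of this list. Applying \eqref{eq:doob} and adding the two classes gives
\begin{equation}\label{eq:sort}
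\E W_J^p\lesssim\E\Bigl(\frac1n\sum_{i=1}^{2n}c_i^21\{U_i\in J\}\Bigr)^{p/2}.
\end{equation}
The case $p=2$, $J=(0,1]$ is the first assertion.

For the second, cut $(0,1]$ into $L$ intervals $J$ of length $1/L$. The number $N_J$ of all $U_i$ in $J$ is binomial with parameters $2n$ and $1/L$. Since $\E[c_i^2c_l^2\mid U_1,\dots,U_{2n}]\le C$, the case $p=4$ of \eqref{eq:sort} gives
\[
\E W_J^4\lesssim\frac{\E N_J^2}{n^2}\le\frac4{L^2}+\frac2{nL}.
\]
Finally $\osc_{1/L}(W)\le3\max_JW_J$. Summing over the $L$ intervals, $\E\osc_{1/L}(W)^4\lesssim1/L+1/n$, with a constant depending only on $C$.
\end{proof}

\begin{lem}\label{lem:reg}
Let $a,a'\in\{0,1\}$. Give unit $i=(j,a')$ the coefficient $\omega_i$, according to any one of the rules $\omega_i=1$, $\xi_i$, $\xi_j^p$ or $\nu_j$. Then $n^{-1/2}\sum_{i\in I_{a'}}\omega_ig_{a,i}$ is regular on $[0,1]$, and $n^{-1/2}\sum_{i\in I_{a'}}\omega_im_a(X_i)$ is regular on $\Upsilon$.
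\end{lem}

\begin{proof}
Lemma \ref{lem:max} applies, with vanishing centering term, in each of these cases:
\begin{enumerate}[label=(\alph*),nosep]
\item $c_i=1$, with $\G$ trivial.
\item $c_i=\eps_i$, with $\G$ generated by $\bX$ and the potential outcomes. The classes are $\{\pi(2j-1)\}_j$ and $\{\pi(2j)\}_j$.
\item $c_i$ is $1\{A_i=a'\}$ times $\xi_i-1$, $\xi^p_j-1$ or $\nu_j$, with $\G$ generated by the sample. The classes are the units in odd-numbered pairs and those in even-numbered pairs.
\end{enumerate}
Since $1\{A_i=a'\}=(1\pm\eps_i)/2$, the first process in the statement is a linear combination of these. The second is its conditional expectation given $\bX$, $\bA$ and the multipliers.
\end{proof}

\subsection{Linearization}

\begin{lem}\label{lem:lin}
Fix $a$, and for $i=(j,a)$ let $\omega_i$ follow one of the rules $1$, $\xi_i$ or $\xi_j^p$. In \eqref{eq:crit}, suppose that $w_i=\omega_i(1+\kappa_i)$ with $\max_i|\kappa_i|=o_p(1)$, and that
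\[
T(\tau)=\rn\sum_{i\in I_a}w_ig_{a,i}(\tau)+s_a(\tau)
\]
satisfies $\|T\|_\infty=O_p(1)$. Then, with probability tending to one, minimizers exist for all $\tau\in\Upsilon$. Moreover, $\sqrt n(\tilde q_a-q_a)=T/f_a(q_a)+o_p(1)$.
\end{lem}

\begin{proof}
With probability tending to one the weights are nonnegative, and the criterion is convex. Put $y=q_a(\tau)+v/\sqrt n$ and $t=F_a(y)$. The right derivative of the criterion at $y$, divided by $\sqrt n$, is
\[
\Psi(\tau,v)=\rn\sum_{i\in I_a}w_i\bigl(1\{U_{a,i}\le t\}-1\{U_{a,i}\le\tau\}\bigr)-T(\tau).
\]
Let $Z=n^{-1/2}\sum_{i\in I_a}\omega_ig_{a,i}$. With $\omega_i$ in place of $w_i$, the first term of $\Psi$ equals
\[
\Bigl(\frac1n\sum_{i\in I_a}\omega_i\Bigr)\sqrt n\,(t-\tau)-\{Z(t)-Z(\tau)\}=f_a(q_a(\tau))\,v+o_p(1),
\]
uniformly over $\tau\in\Upsilon$ and bounded $v$, by \eqref{eq:taylor} and the regularity of $Z$. All the differences of indicators have the same sign, so restoring $w_i$ multiplies this term by $1+o_p(1)$. Hence $\Psi(\tau,v)=f_a(q_a(\tau))v-T(\tau)+o_p(1)$, with the same uniformity.

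Fix $\delta>0$ and put $v_\pm=T(\tau)/f_a(q_a(\tau))\pm\delta$, which is $O_p(1)$ uniformly. With probability tending to one, $\Psi(\tau,v_-)<0<\Psi(\tau,v_+)$ for every $\tau\in\Upsilon$. By convexity, minimizers then exist, and all of them correspond to $v\in[v_-,v_+]$.
\end{proof}

\subsection{Covariance Limits}

\begin{lem}\label{lem:lln}
The following hold, with Assumption \ref{ass:adj} needed only for the sums over $k$.
\begin{enumerate}[label=(\roman*)]
\item For bounded measurable $h$ and $a=0,1$, we have $n^{-1}\sum_jh(X_{(j,a)})\convP\E h(X)$ and
\[
\frac1n\sum_j|h(X_{(j,1)})-h(X_{(j,0)})|\convP0,\qquad
\frac1n\sum_k|h(X_{(2k-1,a)})-h(X_{(2k,a)})|\convP0 .
\]
\item $\langle\psi_i\rangle\convP\Sigma^\dagger$, \ $\langle D_j\rangle\convP R+V$, \ $\langle D_{2k-1}-D_{2k}\rangle\convP R$, \ and \ $\langle\phi_i\rangle\convP R+V/2$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For Lipschitz $h$, the displayed limits follow from Assumptions \ref{ass:design}(iv) and \ref{ass:adj}. Replacing a general $h$ by a bounded Lipschitz $\tilde h$ changes either average by at most $n^{-1}\sum_i|h-\tilde h|(X_i)$. This has mean $2\E|h-\tilde h|(X)$, which can be made arbitrarily small because such functions are dense in $L^1$. The displayed limits follow. Consequently the two arm averages of $h$ differ by $o_p(1)$. Their mean is an i.i.d.\ average, so each converges to $\E h(X)$.

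(ii) Given $(\bX,\bA)$, the $\psi_i$ are independent. Their covariance kernels are $\sigma_{A_i}(X_i)$, where $\sigma_a(x)$ is the covariance kernel of $g_{a,i}/f_a(q_a)$ given $X_i=x$. By the law of total covariance, $\E[\sigma_1(X)+\sigma_0(X)]=R$.

In each of the four families, the members are bounded and depend on disjoint sets of units. By Chebyshev's inequality given $(\bX,\bA)$, we may replace each product $x_l(\tau)x_l(\tau')$ by its conditional expectation, which is a covariance plus a product of means. Each $\psi_i$ enters exactly one member, with coefficient $\pm1$, except that the third family omits one pair when $n$ is odd. In all four cases, the covariances thus contribute
\[
\frac1n\sum_i\sigma_{A_i}(X_i)+O(1/n)\convP R .
\]
The conditional means are bounded. By (i), we may evaluate all functions in a given member's mean at the covariate of one of its units, at a total cost of $o_p(1)$. This gives the remaining contributions:
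\[
\begin{array}{l|cccc}
\text{member}&\psi_i&D_j&D_{2k-1}-D_{2k}&\phi_i\\ \hline
\text{mean at a common covariate}&\eps_i\mu_{A_i}(X_i)&\Delta(X_{(j,1)})&0&\Delta(X_i)/2\\
\text{limit of the contribution}&\Sigma^\dagger-R&V&0&V/2
\end{array}
\]
Adding $R$ to the last row proves (ii).
\end{proof}

\subsection{Conditional Weak Convergence}

The last lemma is the usual discretization argument \citep[cf.][Section 2.9]{VW96}.

\begin{lem}\label{lem:clt}
Let $Z_n=n^{-1/2}\sum_le_lx_l$ be regular on $\Upsilon$ and have at most $2n$ terms. Suppose that the $x_l$ are uniformly bounded functions determined by the sample, with $\langle x_l\rangle\convP\Gamma$. Suppose that, given the sample, the $e_l$ are independent with mean zero, variance one and uniformly bounded fourth moments. If $\|G_n-Z_n\|_\infty=o_p(1)$, then $G_n\convB G$, a tight centered Gaussian process with kernel $\Gamma$.
\end{lem}

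\begin{proof}
On a finite subset of $\Upsilon$, apply Lyapunov's theorem along subsequences on which $\langle x_l\rangle$ converges almost surely. It shows that the conditional law of $Z_n$ on that subset tends to $\mathcal N(0,\Gamma)$ in bounded Lipschitz distance, in probability. The unconditional finite-dimensional laws then converge too. By regularity, $G$ has a tight version with continuous paths.

Let $\Pi_\delta$ send each point of $\Upsilon$ to a nearest point of a finite $\delta$-net of $\Upsilon$. Then
\begin{align*}
\sup_{h\in\mathrm{BL}_1}|\E_\xi h(G_n)-\E h(G)|\le{}&\E_\xi\min(1,\|G_n-Z_n\|_\infty)+\sup_{h\in\mathrm{BL}_1}|\E_\xi h(Z_n\circ\Pi_\delta)-\E h(G\circ\Pi_\delta)|\\
&+\E_\xi\osc_\delta(Z_n)+\E\min(1,\osc_\delta(G)).
\end{align*}
Take expectations. The first two terms vanish as $n\to\infty$. The last two then vanish as $\delta\downarrow0$.
\end{proof}

\end{document}
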